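\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\xN}{x^{N}}
\newcommand{\XN}{X^{N}}
\newcommand{\YN}{Y^{N}}
\newcommand{\zN}{z^{N}}
\newcommand{\ZN}{Z^{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\What}{\widehat{W}}
\newcommand{\Pe}{P_{\mathcal{E}}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\allowdisplaybreaks

\begin{document}

\begin{center}
\textbf{\Large A First-Moment Proof of the Identification Theorem for Active Content Fingerprinting}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In active content fingerprinting, each content is altered, within a distortion budget, so that it is easier to recognize from a noisy observation.
Farhadzadeh, Willems and Voloshynovskiy characterized the achievable pairs of identification rate and distortion for a memoryless source and channel.
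We give a short, self-contained proof of their theorem for finite alphabets and, up to closure, for countable ones.
As in their own argument, the encoder may be randomized.
Each direction comes from a one-line bound on an expectation involving the likelihood ratio of the presented item.

Randomization cannot be dropped in general.
For finite alphabets, we show that using one deterministic encoder for all items adds exactly one constraint: the rate is at most the source entropy.
\end{abstract}

\section{Introduction}
An identification system must decide which entry of a database gave rise to a noisy observation.
Willems, Kalker, Goseling and Linnartz \cite{WKGL} showed that, for memoryless data, the best identification rate is a mutual information.
\emph{Active content fingerprinting} (ACFP) \cite{VFKH} seeks to raise this rate by altering the contents before they are stored.

The rate-distortion region of ACFP was given by Farhadzadeh, Willems and Voloshynovskiy \cite[Theorem~1]{FWV}.
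Their converse combines Fano's inequality with a chain of entropy inequalities.
Their achievability part is an outline that appeals to the random coding theorem.
The shortest ways we know to complete it are Shannon's threshold argument \cite{Shannon} and two later proofs.
Lomnitz and Feder \cite{LF} bound each conditional pairwise error probability by Markov's inequality and then take a union bound.
Yassaee, Aref and Gohari \cite{YAG} apply Jensen's inequality to a randomized decoder.
Both use the fact that the likelihood ratio of a wrong codeword has mean one, and so do we.

Our aim is to reduce the whole theorem to two expectations.
Suppose there are $M$ items, and let $L$ be the likelihood ratio of the presented one.
Let $G=M$ if the decision is correct and $G=1$ otherwise.
Then
\begin{equation}
\label{eq:two}
E[G/L]\le 2
\qquad\text{and}\qquad
E[L\,\one\{\text{error}\}]\le M-1.
\end{equation}
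The first bound holds for every system, because the channel law cancels.
Applying Jensen's inequality to it once gives the converse, already in single-letter form.
This replaces Fano's inequality, the chain rule and all the entropy inequalities of \cite{FWV}.
The second bound holds for memoryless encoding and maximum-likelihood decoding, because in case of error $L$ is at most the sum of the other $M-1$ likelihood ratios.
With the law of large numbers it gives achievability.
No typical sets, pairwise error probabilities, union bound over items or randomized decoder are needed.

The simplification lies in the derivation; the finite-length bounds that follow from \eqref{eq:two} are classical.
One is Shannon's bound \cite{Shannon}, and the second inequality in \eqref{eq:two} can also be read off from the argument of \cite{LF}.
The other is Fano's bound with a reference measure, which is derived in \cite[Proposition~4]{GMS} from convexity and data processing for relative entropy.
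Our Jensen step is the easy half of the Donsker--Varadhan formula \cite{DV}.
Using one random variable in both directions follows Verd\'u and Han \cite{VH}; see \cite{EF} for a recent variant.

Section~\ref{sec:model} describes the model and states the theorem.
Section~\ref{sec:proof} proves it, and then applies the same method to deterministic encoders and to the Gaussian case.
Section~\ref{sec:conclusions} concludes.

\textbf{Notations:}
We keep the symbols of \cite{FWV}.
A sequence $(X_1,\ldots,X_N)$ is written $\XN$, and $Q^N$ is the $N$-fold product of a distribution or channel $Q$.
Logarithms have base $2$, $\one\{\cdot\}$ is an indicator, and $a^+=\max\{a,0\}$.

\section{Model Description}
\label{sec:model}
Fix finite or countable alphabets $\calX,\calY,\calZ$, a source distribution $Q_s(x)$, an observation channel $Q_c(z\mid y)$ and a distortion function $D_{xy}:\calX\times\calY\to[0,\infty)$.

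The contents $\XN(1),\ldots,\XN(M)$ of the $M$ items are independent, each with law $Q_s^N$.
An encoder, which may be randomized, turns them into the database
\[
C=(\YN(1),\ldots,\YN(M)),\qquad \YN(w)\in\calY^N.
\]
A uniform index $W\in\{1,\ldots,M\}$ is then drawn independently of the contents and the database.
Given all of these, the observation $\ZN$ has law $Q_c^N(\cdot\mid\YN(W))$.
The decoder returns $\What=d(\ZN,C)$.
The error probability and the distortion are
\[
\Pe=\Pr\{\What\ne W\},\qquad
\overline{D_{xy}}=\frac1N\sum_{n=1}^N E\big[D_{xy}(X_n(W),Y_n(W))\big].
\]

Our converse puts no restriction on the encoder, which may even treat the items differently or jointly.
Our achievability proof uses the encoder of \cite{FWV}, which passes every content symbol independently through one channel $P_t(y\mid x)$.

\subsection{Statement of Result}
Call a pair $(R,\Delta)$ of real numbers \emph{achievable} if, for each $\epsilon>0$ and all sufficiently large $N$, some system satisfies
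\begin{equation}
\label{eq:ach}
\log M\ge N(R-\epsilon),\qquad
\overline{D_{xy}}\le\Delta+\epsilon,\qquad
\Pe\le\epsilon.
\end{equation}
Each channel $P_t$ from $\calX$ to $\calY$ defines a triple $(X,Y,Z)$ with law
\begin{equation}
\label{eq:law}
P(x,y,z)=Q_s(x)P_t(y\mid x)Q_c(z\mid y).
\end{equation}
Writing $q$ for the law of $Z$, we have
\[
I(Y;Z)=E\left[\log\frac{Q_c(Z\mid Y)}{q(Z)}\right].
\]
The negative part of this logarithm is integrable, since $E[q(Z)/Q_c(Z\mid Y)]\le1$.
For infinite alphabets the value $+\infty$ is allowed.
Put
\[
\calR=\bigcup_{P_t}\big\{(R,\Delta):\ R\le I(Y;Z),\ \ \Delta\ge E[D_{xy}(X,Y)]\big\}.
\]

\begin{theorem}
\label{thm:main}
With randomized encoders allowed, the set of achievable pairs is the closure of $\calR$.
For finite alphabets it is $\calR$ itself.
\end{theorem}

This is Theorem~1 of \cite{FWV} with two conventions made explicit.
First, the encoder is written there as a map $e(\cdot)$, but the achievability argument randomizes it.
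For a single deterministic map the statement would be false, and Section~\ref{sec:det} gives the correct region for finite alphabets.
Second, the alphabets there are called discrete, and for infinite ones the closure is needed.
For example, let $\calY=\{1,2,\ldots\}$, $\calZ=\{0,1\}$, $Q_c(1\mid y)=1/y$ and $D_{xy}=0$.
Then $I(Y;Z)$ comes arbitrarily close to $1$ without reaching it.

\section{Proof}
\label{sec:proof}
Both parts use the same random variable.
Given any system, choose a position $T$ uniformly from $\{1,\ldots,N\}$, independently of everything else, and set
\[
(X,Y,Z)=(X_T(W),Y_T(W),Z_T).
\]
Then $X$ has law $Q_s$ and, given $(X,Y)$, $Z$ has law $Q_c(\cdot\mid Y)$.
So the triple has the form \eqref{eq:law} for some $P_t$.
With $q$ the law of $Z$, define the \emph{scores}
\begin{equation}
\label{eq:score}
L(w)=\frac{Q_c^N(\ZN\mid\YN(w))}{q^N(\ZN)},\qquad L=L(W).
\end{equation}
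Since $q$ is the average of the laws of $Z_1,\ldots,Z_N$, almost surely the scores are well defined and $0<L<\infty$.
Both $\log L$ and the distortion are sums over positions, so
\begin{equation}
\label{eq:means}
E[\log L]=N\,I(Y;Z),\qquad \overline{D_{xy}}=E[D_{xy}(X,Y)].
\end{equation}

\subsection{Converse Part}
\label{sec:conv}
Given $C$, let $g(w,\zN)=M$ if $d(\zN,C)=w$, and $g(w,\zN)=1$ otherwise.
Then $\sum_w g(w,\zN)\le2M$ for every $\zN$.
Put $G=g(W,\ZN)$.
When we average $G/L$ over $W$ and $\ZN$, the channel law cancels against the numerator of $L$:
\begin{equation}
\label{eq:first}
E[G/L\mid C]\le\sum_{\zN}q^N(\zN)\,\frac1M\sum_{w=1}^M g(w,\zN)\le2.
\end{equation}
By Jensen's inequality, $E[\log(G/L)]\le1$.
That is,
\begin{equation}
\label{eq:conv}
(1-\Pe)\log M\le E[\log L]+1.
\end{equation}
If the system satisfies \eqref{eq:ach} with $\epsilon<1$, then \eqref{eq:means} and \eqref{eq:conv} show that
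\[
\big((1-\epsilon)(R-\epsilon)-1/N,\ \Delta+\epsilon\big)\in\calR.
\]
Letting $N\to\infty$ and then $\epsilon\to0$ puts every achievable pair in the closure of $\calR$.
For finite alphabets $\calR$ is closed, because $I(Y;Z)$ and $E[D_{xy}(X,Y)]$ are continuous on the compact set of channels $P_t$.

\subsection{Achievability}
\label{sec:achiev}
Take $(R,\Delta)\in\calR$ and a corresponding $P_t$.
Pass every content symbol independently through $P_t$.
The triples $(X_n(W),Y_n(W),Z_n)$ are then i.i.d.\ with law \eqref{eq:law}, so $\overline{D_{xy}}\le\Delta$.
Decode to an item of largest score, breaking ties by index.

Given $W=w$, any other entry $\YN(v)$ is independent of $\ZN$ and has i.i.d.\ symbols with the law $P_Y$ of $Y$.
Its score therefore has mean one, because $\sum_yP_Y(y)Q_c(z\mid y)=q(z)$.
In case of error, one of these other scores is at least $L$.
Hence
\begin{equation}
\label{eq:second}
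E\big[L\,\one\{\What\ne W\}\big]\le E\Big[\sum_{v\ne W}L(v)\Big]=M-1,
\end{equation}
and so, for every $t>0$,
\begin{equation}
\label{eq:shannon}
\Pe\le\Pr\{L\le t\}+\frac{M-1}{t}.
\end{equation}
Choose $M=\lceil2^{N(R-\epsilon)}\rceil$ and $t=2^{N(R-\epsilon/2)}$.
The second term is at most $2^{-N\epsilon/2}$.
The first tends to zero, since $\frac1N\log L\to I(Y;Z)\ge R$ by the law of large numbers.
Thus $(R,\Delta)$ is achievable.
The slack $\epsilon$ in \eqref{eq:ach} makes limits of achievable pairs achievable, which completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Deterministic Encoder}
\label{sec:det}
A deterministic encoder shared by all items cannot separate two items with equal contents.
The next theorem shows that this is the only loss.

\begin{theorem}
\label{thm:det}
Let the alphabets be finite, and require $\YN(w)=e(\XN(w))$ for one deterministic map $e:\calX^N\to\calY^N$.
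Then $(R,\Delta)$ is achievable if and only if $(R,\Delta)\in\calR$ and $R\le H(X)$.
\end{theorem}

\begin{proof}
Put $K=1/Q_s^N(\XN(W))$, so that $\log K$ is a sum of $N$ i.i.d.\ terms of mean $H(X)$.

\emph{Converse.}
By Theorem~\ref{thm:main}, only $R\le H(X)$ remains to be shown.
Consider the probability distribution
\[
r(\zN)=\sum_{\xN}Q_s^N(\xN)\,Q_c^N(\zN\mid e(\xN)).
\]
Condition on all the contents, which fixes $C$ and $g$.
The conditional mean of $G/K$ is
\begin{align*}
&\frac1M\sum_{w,\zN}Q_s^N(\XN(w))\,Q_c^N\big(\zN\mid e(\XN(w))\big)\,g(w,\zN)\\
&\qquad\le\sum_{\zN}r(\zN)\,\frac1M\sum_w g(w,\zN)\le2.
\end{align*}
Jensen's inequality gives $(1-\Pe)\log M\le NH(X)+1$, and $R\le H(X)$ follows in the limit.

\emph{Achievability.}
Take $P_t$, $q$, $M$, $t$ and the decoder from Section~\ref{sec:achiev}.
As in the joint source-channel code of Cover, El Gamal and Salehi \cite{CES}, choose $e$ as a random table.
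Its entries $e(\xN)\sim P_t^N(\cdot\mid\xN)$ are independent of each other, of the contents and of $W$.
Averaged over the table, the triples $(X_n(W),Y_n(W),Z_n)$ are again i.i.d.\ with law \eqref{eq:law}.

Let $B$ be the event that another item has the same content as item $W$.
Given $W$ and $\XN(W)$, its probability is at most $(M-1)/K$.
Hence $E[K\one\{B\}]\le M-1$.

Next, condition on $W=w$, $\XN(w)=\xN$ and $\ZN$, and let $v\ne w$.
The conditioning involves no table entry other than $e(\xN)$.
So for $\tilde x^N\ne\xN$, the pair $(\XN(v),\YN(v))$ equals $(\tilde x^N,\tilde y^N)$ with probability $Q_s^N(\tilde x^N)P_t^N(\tilde y^N\mid\tilde x^N)$, exactly as in Section~\ref{sec:achiev}.
Therefore $L(v)\one\{\XN(v)\ne\xN\}$ has conditional mean at most one.
As in \eqref{eq:second}, this gives $E[L\,\one\{\What\ne W,\ B^c\}]\le M-1$.

Combining the two bounds, the error probability averaged over the table is at most
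\[
\Pr\{K\le t\}+\Pr\{L\le t\}+\frac{2(M-1)}{t}.
\]
This tends to zero, because $R\le\min\{H(X),I(Y;Z)\}$.
The empirical distortion $D_N=\frac1N\sum_nD_{xy}(X_n(W),Y_n(W))$ is bounded and converges in probability to $E[D_{xy}(X,Y)]\le\Delta$.
Hence, for all large $N$,
\[
E\big[\one\{\What\ne W\}+(D_N-\Delta)^+\big]\le\epsilon.
\]
Some fixed table does at least as well as this average, and it satisfies \eqref{eq:ach}.
\end{proof}

The extra constraint can be active.
Take a Bernoulli$(p)$ source with $p<1/2$, a noiseless binary channel, Hamming distortion and $\Delta=1/2-p$.
Changing each zero to a one with probability $(1/2-p)/(1-p)$ makes $Y$ uniform and achieves rate $1$.
A shared deterministic encoder achieves only $H(X)<1$.

For finite alphabets, deterministic maps that may depend on the item achieve all of $\calR$.
Indeed, an independent random table for each item reproduces the system of Section~\ref{sec:achiev}, and the last step above then fixes the tables.

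\subsection{Gaussian Source}
The two bounds also hold with densities.
They give the Gaussian formula of \cite[Theorem~2]{FWV} directly from definition \eqref{eq:ach}, without quantization.

\begin{theorem}
Let the source be i.i.d.\ $\mathcal N(0,V_X)$, and let the channel add independent $\mathcal N(0,V_N)$ noise, where $V_X,V_N>0$.
Under squared-error distortion, the largest rate achievable at distortion $\Delta\ge0$, with or without randomization, is
\[
C_{\mathrm{ACFP}}(\Delta)=\frac12\log\left(1+\frac{(\sqrt{V_X}+\sqrt\Delta)^2}{V_N}\right).
\]
\end{theorem}

\begin{proof}
Consider a system with distortion at most $\delta$, and put $S=(\sqrt{V_X}+\sqrt\delta)^2$.
The triangle inequality for the root-mean-square norm gives $E[Y^2]\le S$.
In \eqref{eq:score}, take for $q$ the $\mathcal N(0,S+V_N)$ density.
Then
\begin{equation}
\label{eq:gauss}
\frac{E[\log L]}{N}=C_{\mathrm{ACFP}}(\delta)+\frac{E[Y^2]-S}{2(S+V_N)\ln2}\le C_{\mathrm{ACFP}}(\delta).
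\end{equation}
This $q$ is positive and has total mass one, so \eqref{eq:first} and \eqref{eq:conv} hold with an integral over $\zN$.
Taking $\delta=\Delta+\epsilon$ and passing to the limit proves the converse.

For achievability, use the scaling $Y_n=(1+\sqrt{\Delta/V_X})X_n$ of \cite{FWV}, which has distortion $\delta=\Delta$.
Now $q$ is the density of $Z$, and \eqref{eq:gauss} is an equality.
The scores of the other items have mean one and $\log L$ is an i.i.d.\ sum, so Section~\ref{sec:achiev} applies with $R=C_{\mathrm{ACFP}}(\Delta)$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}
The rate-distortion region of ACFP with randomized encoding follows from the two expectations in \eqref{eq:two}, together with Jensen's inequality and the law of large numbers.
For finite alphabets, the same two calculations, applied to the probability of the presented content, show that a shared deterministic encoder adds only the constraint $R\le H(X)$.

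\begin{thebibliography}{99}

\bibitem{WKGL}
F.~Willems, T.~Kalker, J.~Goseling and J.-P.~Linnartz, ``On the capacity of a biometrical identification system,'' in \emph{Proc. IEEE Int. Symp. Information Theory}, 2003.

\bibitem{VFKH}
S.~Voloshynovskiy, F.~Farhadzadeh, O.~Koval and T.~Holotyak, ``Active content fingerprinting: a marriage of digital watermarking and content fingerprinting,'' in \emph{Proc. IEEE Int. Workshop on Information Forensics and Security}, 2012.

\bibitem{FWV}
F.~Farhadzadeh, F.~M.~J.~Willems and S.~Voloshynovskiy, ``Information theoretical analysis of identification based on active content fingerprinting,'' arXiv:1411.4836, 2014.

\bibitem{Shannon}
C.~E.~Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Information and Control}, vol.~1, pp.~6--25, 1957.

\bibitem{LF}
Y.~Lomnitz and M.~Feder, ``A simpler derivation of the coding theorem,'' arXiv:1205.1389, 2012.

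\bibitem{YAG}
M.~H.~Yassaee, M.~R.~Aref and A.~Gohari, ``A technique for deriving one-shot achievability results in network information theory,'' arXiv:1303.0696, 2013.

\bibitem{GMS}
S.~Gerchinovitz, P.~M\'enard and G.~Stoltz, ``Fano's inequality for random variables,'' arXiv:1702.05985, 2017.

\bibitem{DV}
M.~D.~Donsker and S.~R.~S.~Varadhan, ``Asymptotic evaluation of certain Markov process expectations for large time, I,'' \emph{Comm. Pure Appl. Math.}, vol.~28, pp.~1--47, 1975.

\bibitem{VH}
S.~Verd\'u and T.~S.~Han, ``A general formula for channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, pp.~1147--1157, 1994.

\bibitem{EF}
N.~Elkayam and M.~Feder, ``A pairwise-error-probability framework for one-shot information theory,'' arXiv:2608.06577, 2026.

\bibitem{CES}
T.~M.~Cover, A.~El~Gamal and M.~Salehi, ``Multiple access channels with arbitrarily correlated sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, pp.~648--657, 1980.

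\end{thebibliography}

\end{document}
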